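# On the Optimality of Unbiased Risk Estimation in Choosing a Projection Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector observed in Gaussian noise with known covariance is estimated, under quadratic loss, by a projection estimator chosen from an arbitrary finite family. For every family, the worst-case regret of unbiased risk estimation (Mallows' $C_p$), measured against the smallest loss in the family, is shown to be at most 28 times that of the best selection rule. For white noise, we find a dimension-free necessary and sufficient condition for some selection rule to match the smallest risk, with leading constant arbitrarily close to one, on every subfamily. Whenever this is possible, $C_p$ does it. For spectral cut-off with noise variances $\exp(c\sqrt i)$, we find the value of $c$ below which $C_p$ is efficient and above which its risk is infinite.

## 1. INTRODUCTION

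This paper concerns the limits of data-driven choice of an estimator from a given family. Suppose that we observe

$$X=\theta+\xi,\qquad \theta\in\mathbb R^n,\quad \xi\sim\mathcal N(0,\Sigma),\tag{1}$$

where $\Sigma$ is known, and that the available estimates are $\Pi_kX$, $k\in\mathcal F$. Here $\mathcal F$ is finite and $\Pi_k$ is the orthogonal projection onto a subspace, or model, $V_k$. No relation between the models is assumed. Put

$$\Pi_k^\perp=I-\Pi_k,\qquad b_k=\Pi_k^\perp\theta,\qquad D_k=\operatorname{tr}\Pi_k\Sigma,\qquad Z_k=Z_k(\xi)=|\Pi_k\xi|^2-D_k .$$

The loss and the risk of the $k$th estimate are

$$\ell_k=|\Pi_kX-\theta|^2=r_k+Z_k,\qquad r_k=r_k(\theta)=|b_k|^2+D_k .\tag{2}$$

A *selection rule* is a function $K=K(X)$, possibly randomized, with values in $\mathcal F$. One wants its risk $R(K,\theta)=\mathbf E_\theta\ell_K$ to be close to the oracle risk $r(\theta)=\min_kr_k(\theta)$. The classical rule of Akaike [1] and Mallows [2] minimizes an unbiased estimate of $r_k-|\theta|^2$:

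$$\widehat K=\arg\min_k\bar r_k,\qquad \bar r_k=2D_k-|\Pi_kX|^2 .\tag{3}$$

Golubev [3] begins his paper on risk envelopes with two remarks on this problem. First, a family can be too rich for its oracle to be matched. He leaves open how rich it may be, and points to Vapnik's theory as a source of ideas. Second, rule (3) can break down completely: for nested coordinate projections and exponentially growing variances its risk is infinite. This led him to minimize an *envelope*, that is, a deterministic $L(k,\theta)$ with $\mathbf E_\theta\sup_k\{\ell_k-L(k,\theta)\}\le0$. The idea was developed for linear functionals in [3, 4] and for inverse problems in [5]. We take up the question behind both remarks. For which families does (3) work, and can another rule succeed where it fails?

Sufficient conditions are well known. Shibata [6], Li [7], and Polyak and Tsybakov [8] proved asymptotic efficiency under conditions that count the models. Kneip [9] treated ordered families, and inverse problems were treated in [10]. Birgé and Massart [11] showed that subexponentially many models per dimension are allowed, and that (3) fails on certain large families. Further upper bounds are given in [12, 13].

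Lower bounds valid for all rules are known for special families such as all subsets [14], for the worst family of a given size [15, 16], and up to unspecified constant factors [17]. For two nested models, Brook [18] found numerically that the minimax regret rule is close to (3). We know of no earlier result that compares (3) with all selection rules on an arbitrary given family.

We give two such comparisons. Theorem 1 says that, for every family and every $\Sigma$, rule (3) has minimax regret up to the factor 28, the regret being measured against the smallest loss. Theorem 2 concerns white noise and the oracle risk, and it does not involve $n$. It determines the families on all of whose subfamilies the oracle can be matched with leading constant close to one, and it shows that (3) works on all of them. This is an analog, for Gaussian model selection, of the equivalence in learning theory between learnability, consistency of empirical risk minimization, and uniform convergence [19]. Finally, Theorem 3 locates the breakdown observed in [3].

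The main difficulty is that a rule can beat the oracle risk by choosing a model in which the noise happens to be small. Among $e^h$ orthogonal models of dimension $d$, with $1\ll h\ll d$, it gains about $2\sqrt{dh}$ in this way. A signal hidden in one of these models stays undetected up to energy about $2\sqrt{dh}+4h/3$. The two effects cancel to first order, so a lower bound that loses a constant factor is of no use. The proof extracts from an arbitrary rich family a configuration regular enough for the second-order term to decide.

All our results are for quadratic loss. The lower bounds concern selection rules and do not apply to mixtures of estimates such as those of [20].

## 2. CHOOSING A PROJECTION ESTIMATOR

Below, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\xi'$ is an independent copy of $\xi$, and $C$ denotes constants, which are absolute unless stated otherwise. Direct computation gives

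$$\bar r_k=r_k+2\langle b_k,\xi\rangle-Z_k+|\xi|^2-|X|^2 .\tag{4}$$

Comparing $\widehat K$ with the oracle index and averaging, we obtain

$$\mathbf E_\theta\bigl[r_{\widehat K}+2\langle b_{\widehat K},\xi\rangle-Z_{\widehat K}\bigr]\le r(\theta).\tag{5}$$

### 2.1. Regret on a Given Family

Define the *regret* of a rule by $\rho(K,\theta)=\mathbf E_\theta[\ell_K-\min_k\ell_k]$. If the signal is distributed like the noise, all rules are equally good. This also explains Kempthorne's result [21] that no selection rule dominates another.

**Lemma 1.** *For every rule $K$,*

$$\mathbf E\,\rho(K,\xi')=\mathbf E\max_k\{Z_k(\xi')-Z_k(\xi)\}\ \ge\ W:=\mathbf E\max_k(-Z_k).$$

**Proof.** For $\theta=\xi'$ we have $\ell_k=|\xi'|^2-Z_k(\xi')+Z_k(\xi)$. Interchanging $\xi$ and $\xi'$ does not change $X$, so $\mathbf E[Z_K(\xi')-Z_K(\xi)]=0$. This gives the equality. The inequality is Jensen's, applied to $\xi'$. △

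**Theorem 1.** *For every finite family of orthogonal projections, every covariance $\Sigma$, every selection rule $K$, and every $\theta$,*

$$\rho(\widehat K,\theta)\le15\,\mathbf E\,\rho\Bigl(K,\frac{\theta+2\xi'}{\sqrt5}\Bigr)+13\,\mathbf E\,\rho(K,\xi').\tag{6}$$

*In particular, $\sup_\theta\rho(\widehat K,\theta)\le28\inf_K\sup_\theta\rho(K,\theta)$. More generally, if some rule satisfies $\rho(K,\theta)\le\psi(r(\theta))$ for all $\theta$, with $\psi$ concave and nondecreasing, then*

$$\rho(\widehat K,\theta)\le28\,\psi\bigl(\max\{r(\theta),\operatorname{tr}\Sigma\}\bigr).$$

This is consistent with the example of [3]. For nested coordinate projections in $\mathbb R^n$ with noise variances $\sigma_i^2=a^i$, Lemma 1 shows that every rule has regret at least of order $\sigma_n^2$ somewhere. A heavier penalty can move this regret to signals whose oracle risk is large, but it cannot remove it.

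### 2.2. How Rich a Family Can Be

In nonparametric problems $r(\theta)$ is much smaller than $\operatorname{tr}\Sigma$, and a dimension-free statement is needed. Let $\Sigma=I$, and consider the oracle inequality

$$R(K,\theta)\le(1+\varepsilon)\,r(\theta)+\Delta\qquad\text{for all }\theta .\tag{7}$$

Call $\mathcal F$ *$(\varepsilon,\Delta)$-tractable* if each nonempty subfamily has a selection rule satisfying (7), where both the rule and the oracle are restricted to that subfamily. Subfamilies enter Vapnik's definition of strict consistency [19] in a similar way.

We measure the richness of $\mathcal F$ at risk level $T$ by

$$\Omega_{\mathcal F}(T)=\mathbf E\max_{k:\,D_k\le T}Z_k+\sup_\theta\,\mathbf E\max_{k:\,r_k(\theta)\le T}\langle b_k,\xi\rangle ,\tag{8}$$

where a maximum over the empty set is zero. Both terms are nonnegative. The first is the smallest constant that must be added to the risks of the models of dimension at most $T$ to obtain an envelope for them.

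**Theorem 2.** *Let $\Sigma=I$, let $n$ be arbitrary, and let $\mathcal F$ be a finite family of orthogonal projections.*

(a) *For every $\eta>0$ there is $\varepsilon>0$, depending on $\eta$ only, such that if $\mathcal F$ is $(\varepsilon,\Delta)$-tractable with $\Delta\ge1$, then*

$$\Omega_{\mathcal F}(T)\le\eta T\qquad\text{for all }T\ge\Delta/\varepsilon .$$

(b) *There is an absolute constant $C$ with the following property. If $0<\eta\le1/C$, $T_0\ge\eta^{-2}$, and $\Omega_{\mathcal F}(T)\le\eta T$ for all $T\ge T_0$, then on $\mathcal F$ and on each of its subfamilies*

$$R(\widehat K,\theta)\le(1+C\eta)\,r(\theta)+C\eta T_0\qquad\text{for all }\theta .$$

The proof of (a) is by contradiction and gives no explicit value of $\varepsilon$. The following form of the theorem covers both the finite parts of one infinite family and a sequence of regression problems of growing size.

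**Corollary.** *Let $\Sigma=I$, and let $\mathfrak F$ be a collection of finite families, in arbitrary dimensions, closed under passing to subfamilies. The following are equivalent:*

1. *for every $\varepsilon>0$ there is $\Delta$ such that each $\mathcal F\in\mathfrak F$ has a selection rule satisfying* (7);
2. *the same holds with the rule $\widehat K$;*
3. *$\sup_{\mathcal F\in\mathfrak F}\Omega_{\mathcal F}(T)=o(T)$ as $T\to\infty$.*

If there are $N$ models of dimension at most $T$, then $\Omega_{\mathcal F}(T)\le C(\sqrt{T\log N}+\log N)$. So the classical counting condition $\log N=o(T)$ implies condition 3.

Conversely, Lemma 5 below shows that counting is necessary once nearly equal models are identified. Under condition 1, for each $\delta>0$, a family contains at most $e^{o(T)}$ models of dimension at most $T$ with pairwise $\|\Pi_j-\Pi_k\|^2\ge\delta T$. No positive exponential rate, however small, is allowed.

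The equivalence of conditions 1 and 2 is false if the subfamilies are left out.

**Proposition.** *For $\Sigma=I$ there is a sequence of finite families, with selection rules $K$, such that $r(0)\to\infty$ and*

$$\limsup\ \sup_\theta\frac{R(K,\theta)}{r(\theta)}\le1,\qquad \liminf\frac{R(\widehat K,0)}{r(0)}\ge\frac65 .$$

### 2.3. Growing Variances

Now consider the sequence model of [3]. Let $X_i=\theta_i+\xi_i$, $i\ge1$, where $\theta$ is square summable and the $\xi_i\sim\mathcal N(0,\sigma_i^2)$ are independent, with $\sigma_i>0$. Let $\Pi_k$, $k\ge0$, keep the first $k$ coordinates, and assume $D_k\to\infty$. If the minimum in (3) is not attained, the loss is taken to be infinite. Put

$$\lambda^*=\inf\Bigl\{\lambda\ge1:\ \mathbf E\sup_k\bigl(|\Pi_k\xi|^2-\lambda D_k\bigr)<\infty\Bigr\},\qquad \inf\emptyset=\infty .$$

This is the critical $\lambda$ for $|b_k|^2+\lambda D_k+\text{const}$ to be an envelope.

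**Theorem 3.** *In this model the following hold.*

(a) *If $\lambda^*<2$, then for every $\varepsilon>0$ the rule $\widehat K$ satisfies* (7) *with some finite $\Delta$.*

(b) *If $\lambda^*>2$, then $R(\widehat K,\theta)=\infty$ for every $\theta$.*

(c) *For $\sigma_i^2=\exp(c\sqrt i)$, case* (a) *holds if $0<c<c^*$ and case* (b) *holds if $c>c^*$, where*

$$c^*=\max_{0\le u\le1}\Bigl(2u-\sum_{j\ge1}\frac{u^j}{j^2}\Bigr)^{1/2}=0.724\ldots$$

We make no claim for $\lambda^*=2$.

## 3. AUXILIARY RESULTS

In this section $\Sigma=I$. Let $H(S,\delta)$ be the logarithm of the least number of balls of radius $\delta$ that cover $S$. We use four standard facts (see, e.g., [22]).

*Fano's inequality.* If $\theta_1,\dots,\theta_N$ lie in a ball of radius $\tau$ and $J$ is uniform, then any guess $\widehat J$ based on $\theta_J+\xi$ satisfies

$$\mathbf P\{\widehat J=J\}\le\frac{\tau^2/2+\log2}{\log N}.\tag{9}$$

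*Dudley's inequality.* We have $\mathbf E\sup_{s\in S}\langle s,\xi\rangle\le C\int_0^\infty\sqrt{H(S,\delta)}\,d\delta$.

*Concentration.* If $f$ is 1-Lipschitz, then

$$\mathbf E\exp\bigl\{[f(\xi)-\mathbf Ef(\xi)]_+^2/4\bigr\}\le2 .\tag{10}$$

*Quadratic forms.* For a symmetric matrix $A$ with $0\le A\le I$ and for $u\ge0$,

$$\log\mathbf E\,e^{u(\operatorname{tr}A-\langle\xi,A\xi\rangle)}\le u^2\operatorname{tr}A^2,\qquad \log\mathbf E\,e^{\langle\xi,A\xi\rangle/4}\le\tfrac12\operatorname{tr}A .\tag{11}$$

Throughout the section we consider a sequence of families $\mathcal F$ and of numbers $T\to\infty$, $\varepsilon\to0$, such that

$$\mathcal F\text{ is }(\varepsilon,\varepsilon T)\text{-tractable},\qquad D_k\le T\ \text{ for all }k\in\mathcal F .\tag{12}$$

Our goal is to show that $\Omega_{\mathcal F}(T)=o(T)$.

The index of the sequence is suppressed, and in arguments by contradiction we pass to subsequences. A bound proved for an arbitrary sequence of auxiliary objects holds uniformly in those objects. To contradict (12), it suffices to find a subfamily and a prior under which the mean oracle risk is $O(T)$ and every rule exceeds it by a fixed positive multiple of $T$.

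Let $\mathcal V=\bigcup_kV_k$. We start with the usual local packing argument.

**Lemma 2.** *Let $S$ be the image, under a 1-Lipschitz map, of a subset of $\mathcal V$ lying in a ball of radius one. If $H(S,\delta)=o(T)$ for each fixed $\delta>0$, then $\mathbf E\sup_{s\in S}\langle s,\xi\rangle=o(\sqrt T)$.*

**Proof.** By (12), some estimate has risk at most $3T$ on $\mathcal V$. Let $\tau^2=128T$, and take $N$ points of $\mathcal V$ in a ball of radius $\tau$, with pairwise distances greater than $\tau/2$. By Markov's inequality, the point nearest to the estimate is the true one with probability at least $5/8$. Hence $\log N\le CT$ by (9).

Since $\mathcal V$ is a cone, its intersection with any ball is therefore covered by $e^{CT}$ balls of half the radius. Iterating, we get $H(S,\delta)\le CT\log(2/\delta)$ for $\delta\le1$. It remains to apply Dudley's inequality and dominated convergence. △

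**Lemma 3.** *Let $U(x)=\{\Pi_k^\perp x:\ k\in\mathcal F,\ |\Pi_k^\perp x|\le1\}$. Then $\sup_xH(U(x),\delta)=o(T)$ for each fixed $\delta>0$, and*

$$\omega:=\sup_x\ \mathbf E\max_{u\in U(x)}\langle u,\xi\rangle=o(\sqrt T).$$

**Proof.** The set $x-U(x)$ lies in $\mathcal V$ and in a ball of radius one, so by Lemma 2 it suffices to prove the first assertion.

Suppose it fails. Then for some $c>0$ there are at least $e^{cT}$ vectors $u_j=\Pi_j^\perp x\in U(x)$ with pairwise distances at least $\delta$. Decreasing $c$, we may assume by the pigeonhole principle that the numbers $|u_j|^2$ differ by at most $1/T$. Restrict to this subfamily and put

$$\theta_j=ax-\tau u_j,\qquad \tau^2=cT/2,\qquad a=M\tau,$$

where $M>1$ is a constant. We have $|\Pi_j^\perp\theta_j|^2=(a-\tau)^2|u_j|^2$ and $|\Pi_k^\perp\theta_j|^2\ge a^2|u_k|^2-2a\tau\langle u_k,u_j\rangle$. Therefore

$$|\Pi_k^\perp\theta_j|^2-|\Pi_j^\perp\theta_j|^2\ge a\tau|u_k-u_j|^2-\tau^2-a^2/T .$$

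Let $J$ be uniform. By (9), every rule has $\mathbf P\{K\ne J\}\ge1/2$ for large $T$. Since $\ell_K\ge|\Pi_K^\perp\theta_J|^2$ and $D_J\le T$,

$$\mathbf E\bigl[R(K,\theta_J)-r_J(\theta_J)\bigr]\ge\bigl(M\delta^2/2-1\bigr)\tau^2-T-O(1).$$

For large $M$ this exceeds $T$, whereas $r_J(\theta_J)\le a^2+T=O(T)$. This contradicts (12). △

Since $|\Pi_k^\perp x|\le|x|$, Lemma 3 and Jensen's inequality give, for every vector $x$ and every orthogonal projection $Q$,

$$\mathbf E\max_k\langle Q\xi,\Pi_kx\rangle\le\omega|x| .\tag{13}$$

**Lemma 4.** *There are positive numbers $\gamma\to0$ such that, for each orthogonal projection $Q$ of rank at most $T$, the family $\mathcal F$ splits into at most $e^{\gamma T}$ classes, within each of which $\|(\Pi_j-\Pi_k)Q\|^2\le\gamma T$.*

**Proof.** By a diagonal argument, it suffices to exclude, for fixed $c,\delta>0$, the existence of $\lceil e^{cT}\rceil$ indices with pairwise $\|(\Pi_j-\Pi_k)Q\|^2\ge\delta T$. We may assume $c<\delta/40$.

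The operator norm of $(\Pi_j-\Pi_k)Q$ is at most one. So (11) with $u=1/4$ gives

$$\mathbf P\bigl\{|(\Pi_j-\Pi_k)Q\xi|^2\le\delta T/2\bigr\}\le e^{-\delta T/16}.$$

With positive probability none of these events occurs and $|Q\xi|^2\le4T$. For $x=Q\xi/(2\sqrt T)$, the set $U(x)$ then contains $e^{cT}$ points with pairwise squared distances at least $\delta/8$. This contradicts Lemma 3. △

The next lemma is the main step.

**Lemma 5.** *For each fixed $\delta>0$, any subset of $\mathcal F$ with pairwise $\|\Pi_j-\Pi_k\|^2\ge\delta T$ has $e^{o(T)}$ elements.*

**Proof.** Suppose not. Keeping the most frequent rank, we obtain such a subset $\mathcal F_0$ with $\#\mathcal F_0\ge e^{cT}$ and all ranks equal to some $D$. Put $\Lambda=2/c$ and $\kappa=\gamma^{1/3}$.

*Step 1: a common part of the models.* We adapt to subspaces the passage to a spread family used in sunflower lemmas [23]. For a nonempty $\mathcal G\subset\mathcal F_0$ and an orthogonal projection $P$, let

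$$\Phi(\mathcal G,P)=\operatorname{rank}P+\Lambda\log\#\mathcal G-\frac1\kappa\max_{k\in\mathcal G}\|\Pi_k^\perp P\|^2 .$$

Fix a maximizer $(\mathcal G,P)$, which exists by compactness. Write $p=\operatorname{rank}P$ and $q=\max_{k\in\mathcal G}\|\Pi_k^\perp P\|^2$. Then $p\le T+q$, and comparison with $(\mathcal F_0,0)$ gives

$$0\le\Lambda\log\frac{\#\mathcal F_0}{\#\mathcal G}\le p-\frac q\kappa\le T-\Bigl(\frac1\kappa-1\Bigr)q .$$

Hence $q=o(T)$ and $\#\mathcal G\ge e^{cT/2}$.

For $j\in\mathcal G$ and $y>0$, let $\mathcal G_j(y)=\{k\in\mathcal G:\operatorname{tr}\Pi_j\Pi_k\ge p+y\}$. We claim that, uniformly in $j$ and $y$,

$$\#\mathcal G_j(y)\le e^{-y/\Lambda+o(T)}\,\#\mathcal G .\tag{14}$$

If $\mathcal G_j(y)$ is nonempty, Lemma 4 with $Q=\Pi_j$ gives a subset $\mathcal G'\subset\mathcal G_j(y)$, contained in one class, with $\#\mathcal G'\ge e^{-\gamma T}\#\mathcal G_j(y)$. Fix $m\in\mathcal G'$, put $A=\Pi_m\Pi_j$, and let $P'$ be the spectral projection of $AA^{\mathsf T}$ for the eigenvalues in $[\kappa,1]$. Then

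$$\operatorname{rank}P'\ge\|A\|^2-\kappa T\ge p+y-\kappa T .$$

For $k\in\mathcal G'$,

$$\kappa\|\Pi_k^\perp P'\|^2\le\|\Pi_k^\perp A\|^2=\|\Pi_k^\perp(\Pi_m-\Pi_k)\Pi_j\|^2\le\kappa^3T .$$

Thus $p+y-2\kappa T+\Lambda\log\#\mathcal G'\le\Phi(\mathcal G',P')\le p+\Lambda\log\#\mathcal G$, which proves (14).

*Step 2: the remaining parts.* Put $d=D-p$ and $B_k=P^\perp\Pi_kP^\perp$ for $k\in\mathcal G$. Then $0\le B_k\le I$ and $d\le\operatorname{tr}B_k\le d+q$. The identity

$$P+B_k-\Pi_k=\Pi_k^\perp P+P\,\Pi_k^\perp P^\perp$$

shows that $\|P+B_k-\Pi_k\|\le2\sqrt q$. Consequently,

$$\operatorname{tr}B_jB_k=\operatorname{tr}\Pi_j\Pi_k-p+o(T),\qquad \operatorname{tr}B_k^2=d+o(T).\tag{15}$$

For $j\ne k$ we get $\delta T\le2D-2\operatorname{tr}\Pi_j\Pi_k\le2d+o(T)$. So $d\ge\delta T/3$.

Let $P_k$ be the projection onto $d$ leading eigenvectors of $B_k$. Since $B_k$ has rank at least $d$, we have $P_kP=0$. If $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of $B_k$, then

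$$\operatorname{tr}B_k^2-\operatorname{tr}P_kB_k=\sum_{i>d}\mu_i^2-\sum_{i\le d}\mu_i(1-\mu_i)\le\mu_d(\operatorname{tr}B_k-d)\le q .$$

Hence $\operatorname{tr}P_kB_k=d+o(T)$ and $\|P_k-B_k\|^2=o(T)$.

Let $t>0$ be a small constant, depending on $\Lambda$ only, and put

$$h=\frac d2\bigl(t-\log(1+t)\bigr)+t^4d,\qquad N=\lceil e^h\rceil .$$

Choose indices from $\mathcal G$ one at a time, deleting $\mathcal G_j(2\Lambda h)$ after $j$ is chosen. The deleted set contains $j$, because $2\Lambda h\le d$ for small $t$. By (14), the procedure runs for at least $e^{2h-o(T)}\ge N$ steps. In view of (15), we obtain a subfamily $\mathcal H$ of size $N$ with

$$\operatorname{tr}P_jB_k\le2\Lambda h+o(T),\qquad j,k\in\mathcal H,\ j\ne k .\tag{16}$$

*Step 3: the prior.* Let $J$ be uniform on $\mathcal H$ and independent of $\xi,\xi'$. Put

$$\theta=P\xi'+\zeta,\qquad \zeta=\sqrt t\,P_J\xi' .$$

Then

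$$\mathbf E\,r_J(\theta)=\mathbf E|\theta|^2-\mathbf E\bigl[\operatorname{tr}\Pi_JP+t\operatorname{tr}P_JB_J\bigr]+D=\mathbf E|\theta|^2+d-td+o(T).\tag{17}$$

Let $K$ be any rule with values in $\mathcal H$. We have $\ell_K=|\theta|^2+\langle\xi-\theta,\Pi_KX\rangle$. The vector $P(\xi-\theta)=P(\xi-\xi')$ is centered and independent of $X$. Therefore

$$\mathbf E\ell_K-\mathbf E|\theta|^2=\mathbf E\langle\xi,B_K\xi\rangle-\mathbf E\langle\zeta,B_K\zeta\rangle+\mathbf E\langle P^\perp\xi-\zeta,\Pi_KPX\rangle .\tag{18}$$

We bound the three terms. The vector $PX\sim\mathcal N(0,2P)$ is independent of $(P^\perp\xi,\zeta)$. Applying (13) once conditionally on $PX$ and once conditionally on $\zeta$, we see that the last term is at least

$$-\omega\,\mathbf E|PX|-\sqrt2\,\omega\,\mathbf E|\zeta|=o(T).$$

For the first term, use (11), (15), and the bound $\mathbf E\max_kY_k\le u^{-1}\log\sum_k\mathbf Ee^{uY_k}$. Optimizing in $u$ gives

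$$\mathbf E\langle\xi,B_K\xi\rangle\ge d-2\sqrt{dh}-o(T).$$

For the second term, we first show that $\mathbf P\{K=J\}\to0$. Let $L_j$ be the density of the law of $X$ given $J=j$ with respect to its law when $\zeta=0$. The variable $\log L_J(X)$ is distributed as $\frac t2\chi_d^2-\frac d2\log(1+t)$, which has mean $h-t^4d$ and variance $O(d)$. As in the strong converse for channel coding,

$$\mathbf P\{K=J\}\le\mathbf P\{\log L_J(X)>h-t^4d/2\}+N^{-1}e^{h-t^4d/2}\to0 .$$

Hence $\mathbf E|\zeta|^2\mathbf 1\{K=J\}=o(T)$. Next, apply the second inequality in (11) to $P_JB_kP_J$, conditionally on $J$. By (16),

$$\mathbf E\max_{k\in\mathcal H,\,k\ne J}\langle\zeta,B_k\zeta\rangle\le4(\Lambda+1)th+o(T).$$

Substituting these bounds into (18) and subtracting (17), we find

$$\mathbf E\ell_K-\mathbf E\,r_J(\theta)\ge td-2\sqrt{dh}-4(\Lambda+1)th-o(T).$$

Now $h/d=t^2/4-t^3/6+O(t^4)$, and so $2\sqrt{h/d}=t-t^2/3+O(t^3)$. The right-hand side is thus $d\,(t^2/3+O(t^3))-o(T)$, where the constant in $O(t^3)$ depends on $\Lambda$ only. For small $t$ this is at least a positive multiple of $T$, contradicting (12). △

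**Lemma 6.** *We have $\mathbf E\max_{k\in\mathcal F}Z_k=o(T)$.*

**Proof.** By Lemma 5, there are numbers $\gamma'\to0$ such that $\mathcal F$ splits into at most $e^{\gamma'T}$ classes, within each of which $\|\Pi_j-\Pi_k\|^2\le\gamma'T$. Take a class $\mathcal G$ and one of its projections $P$, of rank $D$. For $k\in\mathcal G$, both $|D_k-D|$ and $\|\Pi_k^\perp P\|^2$ are at most $\gamma'T$. Put

$$S=\{P^\perp s:\ s\in V_k,\ |s|\le1,\ k\in\mathcal G\}.$$

We claim that $H(S,\delta)=o(T)$ for each $\delta>0$. Otherwise there are at least $e^{cT}$ vectors $s_j$, as in the definition of $S$, whose images $P^\perp s_j$ are $\delta$-separated. Let $J$ be uniform and take

$$\theta=\sqrt v\,P\xi'+\tau s_J,\qquad\tau^2=cT/2,$$

where $v$ is a constant. The mean oracle risk is at most $D+(1+v)\gamma'T$.

Any estimate of $P\theta$ has mean squared error at least $Dv/(1+v)$, even if $J$ is known. By (9), any estimate of $P^\perp\theta$ has mean squared error at least $\tau^2\delta^2/8$. For large $v$ the sum exceeds $D$ by a positive multiple of $T$, contradicting (12).

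Lemma 2 now gives $\mathbf E\max_{k\in\mathcal G}|\Pi_kP^\perp\xi|=o(\sqrt T)$. Since $|\Pi_k\xi|\le|P\xi|+|\Pi_kP^\perp\xi|$, the 1-Lipschitz function

$$f_{\mathcal G}=\max_{k\in\mathcal G}\bigl(|\Pi_k\xi|-\sqrt{D_k}\bigr)$$

has mean at most $o(\sqrt T)$, uniformly over the classes. There are $e^{o(T)}$ classes, so by (10) the variable $f=\max_{\mathcal G}(f_{\mathcal G})_+$ satisfies $\mathbf Ef^2=o(T)$. Finally, $Z_k\le2\sqrt T f+f^2$ for all $k$. △

## 4. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Fix $\theta$, and put $e_k=r_k(\theta)-r(\theta)\ge0$. The function

$$F(t,s)=\mathbf E\max_k\bigl\{sZ_k(\xi)-t\langle b_k,\xi\rangle-e_k\bigr\}$$

is convex. By (5), $\mathbf E[e_{\widehat K}+2\langle b_{\widehat K},\xi\rangle-Z_{\widehat K}]\le0$. Subtracting twice this quantity from $\mathbf E[e_{\widehat K}+Z_{\widehat K}]$, we get $R(\widehat K,\theta)-r(\theta)\le F(4,3)$. Also $\mathbf E\min_k\ell_k\ge r(\theta)-W$. Hence

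$$\rho(\widehat K,\theta)\le F(4,3)+W\le F(4,4)+2W .\tag{19}$$

Now let the signal be $\vartheta=(\theta+2\xi')/\sqrt5$, keeping the notation $b_k,e_k$ for the quantities at $\theta$. The losses at $\vartheta$ satisfy

$$5\ell_k-4|\xi'|^2-r(\theta)=e_k+4\langle b_k,\xi'\rangle-4Z_k(\xi')+5Z_k(\xi).\tag{20}$$

Choosing $k$ as a function of $\xi'$ alone, we see that the minimum of (20) over $k$ has mean at most $-F(4,4)$.

The observation is $X=(\theta+3g)/\sqrt5$, where $g=(\sqrt5\,\xi+2\xi')/3\sim\mathcal N(0,\Sigma)$. We have

$$\mathbf E[\xi'\mid g]=\tfrac23g,\qquad \mathbf E[Z_k(\xi')\mid g]=\tfrac49Z_k(g),\qquad \mathbf E[Z_k(\xi)\mid g]=\tfrac59Z_k(g).$$

The conditional mean of (20) is therefore $e_k+\frac83\langle b_k,g\rangle+Z_k(g)$. So for any rule $K$, the mean of (20) at $k=K$ is at least $-F(8/3,-1)$.

Since $(8/3,-1)=\frac23(4,4)+\frac13(0,-11)$ and $F(0,-11)\le11W$, convexity gives

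$$5\,\mathbf E\rho(K,\vartheta)\ge F(4,4)-F(8/3,-1)\ge\tfrac13\bigl[F(4,4)-11W\bigr].$$

Together with (19) and Lemma 1, this proves (6). The last assertion follows from Jensen's inequality, because $\mathbf Er(\xi')\le\operatorname{tr}\Sigma$ and $\mathbf Er(\vartheta)\le(r(\theta)+4\operatorname{tr}\Sigma)/5$. △

**Proof of Theorem 2.** (a) If the assertion fails for some $\eta$, there are $(\varepsilon,\Delta)$-tractable families with $\varepsilon\to0$ and numbers $T\ge\Delta/\varepsilon$ such that $\Omega_{\mathcal F}(T)>\eta T$. Then $T\to\infty$ and $\Delta\le\varepsilon T$. Discarding the models with $D_k>T$ does not change $\Omega_{\mathcal F}(T)$ and gives (12). By Lemmas 3 and 6,

$$\Omega_{\mathcal F}(T)\le\mathbf E\max_kZ_k+\omega\sqrt T=o(T),$$

a contradiction.

(b) The hypothesis passes to subfamilies, so it suffices to treat $\mathcal F$. Fix $\theta$. Let $T_j=2^jT_0$, $j\ge0$, and for each nonempty set $\mathcal F_j=\{k:r_k\le T_j\}$ consider

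$$\max_{k\in\mathcal F_j}(T_j+Z_k)^{1/2},\qquad T_j^{-1/2}\max_{k\in\mathcal F_j}\langle-b_k,\xi\rangle .$$

These are 1-Lipschitz functions of $\xi$, with means at most $\sqrt{(1+\eta)T_j}$ and $\eta\sqrt{T_j}$ respectively. Let $G_j$ be the larger of the positive parts of their deviations from their means. Then, for $k\in\mathcal F_j$,

$$\max\{Z_k,-\langle b_k,\xi\rangle\}\le2\eta T_j+3G_j^2/\eta .$$

By (10), the variable $Y=\sup_j(G_j^2-4j)$ has $\mathbf Ee^{Y/4}\le4\sum_je^{-j}$, so $\mathbf EY\le8$. Moreover, $j\le\eta^2T_j$, and each $k$ belongs to some $\mathcal F_j$ with $T_j\le2r_k+T_0$. Thus, for all $k$,

$$\max\{Z_k,-\langle b_k,\xi\rangle\}\le28\eta r_k+14\eta T_0+3Y/\eta .$$

Both $\mathbf EZ_{\widehat K}$ and $-\mathbf E\langle b_{\widehat K},\xi\rangle$ are therefore at most $28\eta\,\mathbf Er_{\widehat K}+38\eta T_0$. By (5),

$$(1-84\eta)\,\mathbf Er_{\widehat K}\le r(\theta)+114\eta T_0 .$$

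It remains to use $R(\widehat K,\theta)=\mathbf E[r_{\widehat K}+Z_{\widehat K}]$. △

**Proof of the Proposition.** Write $x_V$ for the projection of $x$ onto $V$. Let $d\to\infty$ and $N=\lceil e^{0.09d}\rceil$. Take mutually orthogonal spaces $V_0,E_1,\dots,E_N$ with $\dim V_0=10d$ and $\dim E_m=2d$. The models are $V_0$ and

$$V_m=(V_0\ominus U_m)\oplus E_m,\qquad 1\le m\le N,$$

where $U_m\subset V_0$ has dimension $d$.

First let the $U_m$ be independent and uniformly distributed. The ratios $|\xi_{U_m}|^2/|\xi_{V_0}|^2$ are then independent $\mathrm{Beta}(d/2,9d/2)$ variables, independent of $\xi$. By Stirling's formula, the event

$$|\xi_{E_m}|^2\ge2.8d,\qquad |\xi_{U_m}|^2\le0.075\,|\xi_{V_0}|^2$$

has probability $e^{-\alpha d+o(d)}$, where

$$\alpha=0.4-\log1.4+\tfrac12\bigl[\log(4/3)+9\log(36/37)\bigr]<0.085 .$$

With probability tending to one, this event occurs for some $m$ and $|\xi_{V_0}|^2\le10.1d$. Fix subspaces $U_m$ for which this probability, taken over $\xi$ alone, tends to one.

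At $\theta=0$ we then have $\bar r_m-\bar r_0=2d-|\xi_{E_m}|^2+|\xi_{U_m}|^2<0$. So $\widehat K\ne0$, and hence $\ell_{\widehat K}\ge|\xi_{V_0}|^2+2d$. Thus $R(\widehat K,0)\ge(12-o(1))d$, while $r(0)=10d$.

Now define $K$ as follows. Retain the index $0$ and all $m$ with $|X_{E_m}|^2\ge2.99d$, and minimize $\bar r_k$ over the retained indices. Fix $\theta$, write $r=r(\theta)\ge10d$, and put

$$\mathcal S=\{0\}\cup\{m:|\theta_{E_m}|^2\ge10^{-6}d\}.$$

Each model contains at most one of the $E_m$, so $\#\mathcal S\le Cr/d$. The following three events have probability tending to one, uniformly in $\theta$.

- The oracle index is retained. Indeed, if it is $m\ne0$, then $|\theta_{E_m}|^2\ge d$.
- All retained indices lie in $\mathcal S$. Indeed, $\mathbf P\{\chi^2_{2d}>2.98d\}\le e^{-0.091d}$.
- We have $|Z_k|+|\langle b_k,\xi\rangle|\le d^{-1/4}r_k$ for all $k\in\mathcal S$. This follows from Chebyshev's inequality.

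On their intersection, (2) and (4) give $\ell_K\le(1+o(1))r$.

It remains to bound the loss on the complement. Let $Y^2=|\xi_{V_0}|^2+2\max_m|\xi_{E_m}|^2$, so that $\mathbf EY^4=O(d^2)$. For any retained $j$ we have $|X-\Pi_KX|^2\le|X-\Pi_j\theta|^2+2D_j$. Consequently,

$$\ell_K\le2r_j+2Y\bigl(\sqrt{\ell_K}+\sqrt{r_j}\bigr),\qquad\text{and so}\qquad \ell_K\le C(r_j+Y^2).$$

If the oracle index $m$ is not retained, then $r_0\le r+|\theta_{E_m}|^2\le r+(\sqrt{3d}+Y)^2$. Hence $\ell_K\le C(r+Y^2)$ always, and the complement contributes $o(r)$ to the risk. △

**Proof of Theorem 3.** Write $Q_k=|\Pi_k\xi|^2$. Here constants may depend on the sequence $(\sigma_i)$.

(a) Fix $\lambda\in(\lambda^*,2)$ and put $Y=\sup_k(Q_k-\lambda D_k)\ge0$. Since $\mathbf E(\xi_k^2-2D_k)_+\le\mathbf EY<\infty$ and $D_k\to\infty$, we have $\sigma_k^2/D_k\to0$. Therefore

$$m(x):=\max\{\sigma_i^2:D_i\le x\}=o(x).$$

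The bound $Q_k\le\lambda D_k+Y$ also shows that $\widehat K$ exists and that $D_{\widehat K}\le C(Y+|\theta|^2)$. So all expectations below are finite.

Let $j$ be the oracle index, and put $r=r(\theta)$, $e_k=r_k-r$, $N_k=2\langle b_j-b_k,\xi\rangle$. The definition of $\widehat K$ gives $\mathbf Ee_{\widehat K}\le\mathbf E[Z_{\widehat K}+N_{\widehat K}]$. Fix a small $\delta>0$ and put $x=r/\delta^2$.

If $D_k>x$, then $e_k\ge(1-\delta^2)D_k$, and

$$Z_k\le(\lambda-1)D_k+Y,\qquad N_k\le2\sqrt{rQ_k}\le3\delta D_k+\delta r+Y/\delta .$$

Over the indices with $D_k\le x$, Doob's inequality gives $\mathbf E\max|Z_k|\le2\sqrt{2x\,m(x)}$. The exponential maximal inequality, applied on each side of $j$, gives

$$\mathbf E\max\bigl\{N_k-\delta|b_j-b_k|^2\bigr\}\le4m(x)/\delta .$$

Note also that $|b_j-b_k|^2\le e_k+r$. Combining the two ranges, we get, for all $k$,

$$Z_k\le\frac{\lambda-1}{1-\delta^2}\,e_k+Y_1,\qquad N_k\le\frac{3\delta}{1-\delta^2}\,e_k+Y_2,$$

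where $Y_1,Y_2\ge0$ and $\mathbf E(Y_1+Y_2)\le2\delta r+C_\delta$.

For small $\delta$ the two coefficients sum to at most $\lambda/2<1$. Hence $\mathbf Ee_{\widehat K}\le(2\delta r+C_\delta)/(1-\lambda/2)$, and $R(\widehat K,\theta)-r\le2\mathbf Ee_{\widehat K}+\mathbf EY_1$. This proves (a).

(b) Choose $\delta\in(0,1)$ with $2/(1-\delta)<\lambda^*$. Since $|\Pi_kX|^2\ge(1-\delta)Q_k-|\theta|^2/\delta$, we have $\mathbf E\sup_k(-\bar r_k)=\infty$. On the other hand, $-\bar r_{\widehat K}\le|\Pi_{\widehat K}X|^2\le2\ell_{\widehat K}+2|\theta|^2$.

(c) Let $\operatorname{Li}_2(u)=-\int_0^ut^{-1}\log(1-t)\,dt$, which equals $\sum_ju^j/j^2$ for $|u|\le1$. Comparison of sums with integrals gives $D_k\sim2\sigma_k^2\sqrt k/c$ and, for $u<1$,

$$\frac c{\sqrt k}\log\mathbf E\exp\frac{uQ_k}{2\sigma_k^2}=-\frac c{2\sqrt k}\sum_{i\le k}\log\Bigl(1-\frac{u\sigma_i^2}{\sigma_k^2}\Bigr)\longrightarrow\operatorname{Li}_2(u).$$

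The derivative of $\operatorname{Li}_2$ maps $(0,1)$ onto $(1,\infty)$. Put $\Gamma(\lambda)=\max_{0\le u\le1}\{\lambda u-\operatorname{Li}_2(u)\}$. For $\lambda>1$, the exponential Chebyshev inequality and the Gärtner–Ellis lower bound [24] yield

$$\log\mathbf E(Q_k-\lambda D_k)_+=\sqrt k\,\bigl[c-\Gamma(\lambda)/c+o(1)\bigr].$$

These expectations are summable if $\Gamma(\lambda)>c^2$ and unbounded if $\Gamma(\lambda)<c^2$. The function $\Gamma$ increases continuously and strictly from $0$ to $\infty$ on $[1,\infty)$. Hence $\Gamma(\lambda^*)=c^2$. Since $\Gamma(2)=(c^*)^2$, the proof is complete. △
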